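# EXACT CLOSURES OF CATEGORICAL EQUIVARIANT NETWORKS ON ARBITRARY DIAGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scalar gate multiplies a feature by a number computed from that feature. We determine which targets gated networks can approximate when every layer must commute with the restriction maps of a feature diagram. The answer was known for orthogonal graph local systems with finite holonomy, where it suffices to check output directions one input at a time. We give the exact closure for every finite poset and every pair of diagrams. It is spanned by affine maps with scalar coefficients, and a test on pairs of inputs determines the permitted coefficients. If the input has surjective restrictions and no contracting quotient, one gate layer suffices. For local-system outputs, the best uniform error is then determined by affine fits to a bounded number of equivalent inputs. In general the pointwise criterion fails, and arbitrarily many gate layers can be necessary. We also find the uniform and average approximation thresholds for every compact irreducible holonomy group, and complete the known affine barrier to an exact error formula.

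## 1 INTRODUCTION

A network may be able to produce the correct output at each input separately and still be unable to produce those outputs together. Consistency requirements can force it to use the same coefficients at many inputs. To know what such a network can approximate, we must therefore find both the available output directions and the inputs at which they can be scaled independently. We do this for networks whose layers commute with prescribed linear restrictions between feature spaces (Maruyama, 2025).

A small example separates the two questions. Place an object $e$ above four objects $v_1,\dots,v_4$, and fix pairwise independent unit vectors $u_i\in\mathbb R^2$. The input at $e$ is a vector $x$, which restricts to $\langle u_i,x\rangle$ at $v_i$. The output at $e$ is a symmetric matrix $S$, which restricts to $u_i^\top Su_i$. The target

$$F_e(x)=xx^\top,\qquad F_{v_i}(t)=t^2 \tag{1}$$

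commutes with these restrictions. Biases already supply every output direction. Nevertheless, Section 4 shows that every network is affine, even when all scalar gates on all hidden diagrams are permitted.

The closest earlier work is Anonymous (2027), cited below as EB. It introduces the class $\mathcal A_{\rm sc}$ with arbitrary scalar gates and proves that each network value lies among the values of natural affine maps at the same input. Its Theorem 6.1 shows that this condition describes the closure for orthogonal local systems on a graph with finite joint holonomy. General diagrams and infinite holonomy are left open there. Example (1) shows that the general answer needs a different criterion.

Our main result describes the closure with no hypothesis on the finite poset or the diagrams (Theorem 3.3). It uses only quotients of the input, linear maps to the output, and the closed equivalence relations generated by restrictions. The difficulty is that a gate coefficient may be discontinuous at zero. An averaging argument moves this discontinuity from the zero set of a hidden network to a linear subdiagram of the input.

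The description simplifies when the input restrictions are surjective and no quotient contracts (Theorem 4.2). Here we prove a removable-singularity lemma for unbounded matrix groups. We obtain an exact error formula that allows noncompact holonomy (Corollary 4.3), and recover the pointwise criterion for all orthogonal holonomy (Corollary 4.4). Section 5 classifies the compact irreducible groups for which that criterion gives density. Section 6 treats the smaller layer class behind the affine barrier of EB.

Stone–Weierstrass localization, Helly's theorem, and the classification of groups transitive on spheres are classical inputs. Invariant coefficients on equivariant features are also standard (Yarotsky, 2022; Villar et al., 2021). The new step is to determine which coefficients a deep network can compute when restrictions lose information or change lengths.

## 2 DIAGRAMS, GATES, AND SEPARATION

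Let $P$ be a finite poset. A *diagram* $Z$ is a contravariant functor from $P$ to finite-dimensional real vector spaces. Its stalks $Z(a)$ carry Euclidean norms, and its restrictions are written $r_{ba}:Z(a)\to Z(b)$ for $b\le a$. Put

$$|Z|=\bigsqcup_a Z(a),\qquad Z^\times=\bigsqcup_a\,(Z(a)\setminus\{0\}).$$

A *natural map* $X\to Y$ is a family of continuous maps between stalks that commutes with restrictions. Write $\mathrm{Aff}(X,Y)$ for the natural affine maps. Closures refer to uniform convergence on compact subsets of $|X|$.

Let $J_d$ be $\mathbb R$ at objects $a\ge d$, with identity restrictions there, and zero elsewhere. The arrow bundle is $DZ=\bigoplus_dJ_d\otimes Z(d)$, with linear lift $\Delta_Z(z)=(r_{da}z)_{d\le a}$. Globally Lipschitz maps $h_d:Z(d)\to Z'(d)$ act slot by slot to give $h_\downarrow:DZ\to DZ'$.

**Definition 2.1 (Layer classes, following EB).** A *gate* is a natural map $G(z)=\lambda(z)z$, where $\lambda$ is any scalar function. The class $\mathcal A_{\rm sc}(X,Y)$ is generated, under composition and parallel concatenation, by natural affine maps, the maps $h_\downarrow$, and all gates. Hidden diagrams are arbitrary.

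If $P$ has a least object $\bot$, the subclass $\mathcal A$ permits only gates $\alpha(s(z))z$. Here $\alpha$ is a fixed continuous activation and $s:Z\to J_\bot$ is natural.

The closures of these classes are stable under composition, concatenation, and linear combinations. We use three further observations.

**Bundle maps reduce to gates.** Let $h$ be a coordinate of $h_d$. On $J_d\otimes Z(d)$, append the bias $1\in J_d$, apply the gate $(u,t)\mapsto h(u)(u,t)$, and keep the last coordinate. Parallel copies realize $h_\downarrow$. Thus affine maps and gates generate $\mathcal A_{\rm sc}$.

**Bounded coefficients suffice.** On $Z^\times$, the coefficient $\lambda(z)=\langle G(z),z\rangle/\|z\|^2$ is continuous. Naturality says precisely that

$$\lambda(rz)=\lambda(z)\quad\text{for every restriction } r \text{ with } rz\ne0. \tag{2}$$

Let $\mathcal R(Z)$ be the bounded continuous functions on $Z^\times$ satisfying (2). Each defines a gate. Clipping an arbitrary coefficient to $[-n,n]$ gives gates converging to $G$, by Dini's theorem.

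**Cutoff near zero.** Let $N$ be continuous. Suppose uniformly bounded functions $\tau_n$ converge to $\tau$, uniformly on compact subsets of $\{N\neq0\}$. Then $\tau_nN\to\tau N$ uniformly on all compact sets. To see this, treat $\|N\|\le\delta$ and $\|N\|\ge\delta$ separately.

We use Stone–Weierstrass in the following form. A unital algebra of continuous real functions on a compact set approximates every continuous function that is constant on its joint level sets. Two related facts are classical.

**Lemma 2.2 (Separation).** *Let $\sim$ be a closed equivalence relation on a finite disjoint union of open subsets of Euclidean spaces. Bounded continuous functions that are constant on classes separate distinct classes.*

*Proof.* Exhaust the space by compact sets $C_n\subset\operatorname{int}C_{n+1}$, with $C_1$ meeting two given classes. Each $C_n/{\sim}$ is compact Hausdorff and embeds in the next. Separate the classes on the first quotient by a function into $[0,1]$, and extend it successively by Tietze's theorem. □

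**Lemma 2.3 (Localization; Machado, 1977).** *Let $\mathcal I$ be a unital algebra of continuous functions on a compact set $C\subset|X|$. Let $\mathcal M$ be a linear space of continuous stalkwise maps $C\to|Y|$ with $\mathcal I\mathcal M\subset\mathcal M$. For every continuous stalkwise map $F$,*

$$\operatorname{dist}_C(F,\mathcal M)=\sup_\Phi\operatorname{dist}_\Phi(F,\mathcal M),$$

*where distances are uniform and $\Phi$ ranges over the joint level sets of $\mathcal I$.*

*Proof.* Let $t$ exceed the right side, and choose $N_\Phi\in\mathcal M$ with error below $t$ on $\Phi$. The same bound holds near $\Phi$ in the compact Hausdorff space of level sets. Combine finitely many $N_\Phi$ by a partition of unity on that space. Approximating the partition functions from $\mathcal I$ proves one inequality. The other is immediate. □

Finally, let $\approx$ be the smallest closed equivalence relation on $Z^\times$ with $z\approx rz$ whenever $rz\ne0$. By Lemma 2.2, $z\approx z'$ exactly when no member of $\mathcal R(Z)$ separates them.

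## 3 A TWO-POINT TEST THAT DETERMINES THE CLOSURE

Put $\widehat X=X\oplus\underline{\mathbb R}$, where $\underline{\mathbb R}$ is the constant diagram. For a subdiagram $K\subset\widehat X$, define

$$Q_K=\widehat X/K,\qquad [x]_K=(x,1)\bmod K,\qquad \Omega_K=\{x\in|X|:[x]_K\ne0\}.$$

Natural affine maps out of $X$ are exactly the maps $x\mapsto M[x]_K$ with $M$ natural and linear. The following test records when the feature $[\,\cdot\,]_K$ can be rescaled differently at two inputs.

**Definition 3.1 (Two-point test).** For $x,x'\in|X|$, let $\Sigma(x,x')$ be the smallest family of subdiagrams of $\widehat X$ closed under the following rule. Admit $K$ if $x,x'\in\Omega_K$ and there are subdiagrams $A,B$ such that:

1. $B=\widehat X$, or $B$ contains a subdiagram already admitted;
2. in $Q_K\oplus Q_A\oplus Q_B$,

$$([x]_K,[x]_A,[x]_B)\not\approx([x']_K,[x']_A,0). \tag{3}$$

Let $\mathcal S_K$ be the algebra of bounded continuous functions $\mu$ on $\Omega_K$ such that $\mu(x)=\mu(x')$ whenever $K\notin\Sigma(x,x')$. A *flag monomial* is a map

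$$x\longmapsto\mu_1(x)\cdots\mu_\ell(x)\,M[x]_{K_\ell},\qquad K_1\subset\dots\subset K_\ell,\quad \mu_i\in\mathcal S_{K_i}, \tag{4}$$

with $M:Q_{K_\ell}\to Y$ natural and linear. It extends continuously by zero outside $\Omega_{K_\ell}$. Write $\mathcal M(X,Y)$ for the linear span of these maps.

In (3), the second coordinate is an auxiliary affine feature. The third is a feature that has already been switched on at $x$ and off at $x'$. Repeated members of a flag can be merged, so lengths $\ell\le\sum_a\dim\widehat X(a)$ suffice.

A coefficient cannot always be pulled back along a linear map, since the pullback may be singular on the kernel. The next lemma repairs this.

**Lemma 3.2 (Averaging a coefficient).** *Suppose $Z'$ is isomorphic to a subdiagram of $Z^m$. Let $T:Z'\to Z$ be natural and linear, and let $\lambda\in\mathcal R(Z)$. There are uniformly bounded $\lambda_\varepsilon\in\mathcal R(Z')$ converging to $\lambda\circ T$, uniformly on compact subsets of $\{Ty\ne0\}$. Consequently,*

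$$y\approx y',\quad Ty\neq0,\quad Ty'\ne0\quad\Longrightarrow\quad Ty\approx Ty'. \tag{5}$$

*Proof.* Let $(\iota_1,\dots,\iota_m)$ be the embedding, and set

$$\lambda_\varepsilon(y)=\int_{[0,1]^m}\lambda\Big(Ty+\varepsilon\sum_it_i\iota_iy\Big)\,dt .$$

For $y\ne0$, the argument is a nonconstant affine function of $t$, so it is nonzero almost everywhere. Dominated convergence gives continuity. If $ry\ne0$, the restricted argument is also nonzero almost everywhere, which proves (2).

Convergence follows from uniform continuity of $\lambda$ on compact subsets of $Z^\times$. Passing to the limit in $\lambda_\varepsilon(y)=\lambda_\varepsilon(y')$ proves (5). □

**Theorem 3.3 (Closure on arbitrary diagrams).** *For every finite poset and all diagrams $X,Y$,*

$$\overline{\mathcal A_{\rm sc}(X,Y)}=\overline{\mathcal M(X,Y)}.$$

*Proof.* **Flag monomials are limits of networks.** Call a bounded continuous function $\tau$ on $\Omega_K$ a *$K$-multiplier* if, for every bounded $\nu$,

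$$\nu\,[\,\cdot\,]_K\in\overline{\mathcal A_{\rm sc}}\quad\Longrightarrow\quad\tau\nu\,[\,\cdot\,]_K\in\overline{\mathcal A_{\rm sc}}.$$

These functions form a unital algebra. By the cutoff observation, it is closed under uniformly bounded, locally uniform limits on $\Omega_K$. Polynomial approximation shows that it is also closed under clipping.

For $N\in\overline{\mathcal A_{\rm sc}(X,Z)}$ and $q\in\mathcal R(Q_K\oplus Z)$, the function

$$\tau(x)=q([x]_K,N(x)) \tag{6}$$

is a $K$-multiplier. Indeed, apply Lemma 3.2 to the projection of $Q_K\oplus Z\oplus Q_K$ onto its first two summands. Feed $([x]_K,N(x),\nu(x)[x]_K)$ to the gate with coefficient $q_\varepsilon$, and keep the last coordinate. The result converges to $\tau\nu[\,\cdot\,]_K$.

Next we prove the following witness property.

> **(W)** If $K\in\Sigma(x,x')$, there are a diagram $Z=Q_K\oplus Q_A\oplus Q_B$, a map $N\in\overline{\mathcal A_{\rm sc}(X,Z)}$ with first component $[\,\cdot\,]_K$, and $q\in\mathcal R(Z)$ such that $q(N(x))\ne q(N(x'))$.

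Induct on the rule in Definition 3.1. If $B=\widehat X$, take $N(y)=([y]_K,[y]_A,0)$. Otherwise $B$ contains a previously admitted $K'$. The induction hypothesis and (6) give a $K'$-multiplier separating $x,x'$. After an affine rescaling, we obtain one with $\tau'(x)=1$ and $\tau'(x')=0$. Take

$$N(y)=([y]_K,[y]_A,\tau'(y)[y]_B).$$

In both cases (3) and Lemma 2.2 supply $q$. This proves (W).

By (W) and (6), each $\mu\in\mathcal S_K$ is constant on the joint level sets of the $K$-multipliers. Apply Stone–Weierstrass on a compact exhaustion of $\Omega_K$, and clip the approximants. It follows that $\mu$ is itself a $K$-multiplier.

To obtain (4), multiply $[x]_{K_1}$ by $\mu_1$, project to $Q_{K_2}$, and multiply by $\mu_2$. Continue along the flag and apply $M$.

**Networks are limits of sums of flag monomials.** The spaces $\mathcal M(X,Z)$ contain all natural affine maps. They are stable under concatenation and affine postcomposition. It therefore suffices to show that

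$$\lambda(N)N\in\overline{\mathcal M(X,Z)}\qquad\text{for } N\in\mathcal M(X,Z),\ \lambda\in\mathcal R(Z).$$

Write

$$N(x)=\sum_{j=1}^m\nu_j(x)M_j[x]_{B_j},$$

where $\nu_j$ is a product along a flag ending in $B_j$. We may assume that each $M_j$ is injective: append the kernel of $\widehat X\to Q_{B_j}\to Z$ to the flag, with coefficient one.

The diagram $Z'=\big(\bigoplus_jQ_{B_j}\big)\oplus Z$ then embeds in $Z^{m+1}$. Apply Lemma 3.2 to its projection onto $Z$, and put

$$\mu_\varepsilon(x)=\lambda_\varepsilon\big(([x]_{B_j})_j,N(x)\big).$$

These functions are uniformly bounded and continuous on $\bigcup_j\Omega_{B_j}$. The cutoff observation gives $\mu_\varepsilon N\to\lambda(N)N$. It remains to prove that $\mu_\varepsilon$ restricts to a member of $\mathcal S_{B_i}$ for each $i$, since then every term of $\mu_\varepsilon N$ is a flag monomial.

Fix $K=B_i$ and $x,x'\in\Omega_K$ with $K\notin\Sigma(x,x')$. Put $A=\bigcap_jB_j$. For $s\in\mathbb R^m$, define an injective natural linear map $T_s:Q_A\to Z'$ by

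$$T_s[y]_A=\Big(([y]_{B_j})_j,\ \sum_js_jM_j[y]_{B_j}\Big).$$

Choose $t,t'\in\mathbb R^m$ as follows. If both inputs lie in $\Omega_{B_j}$, set $t_j=\nu_j(x)$ and $t'_j=\nu_j(x')$. If just one does, use its value for both. If neither does, use zero. Then

$$\mu_\varepsilon(x)=\lambda_\varepsilon(T_t[x]_A),\qquad\mu_\varepsilon(x')=\lambda_\varepsilon(T_{t'}[x']_A).$$

Since $K$ is not admitted, (3) fails for $B=\widehat X$. Both $Q_K$ and $Q_A$ embed in $Z'$, so (5) gives

$$T_s[x]_A\approx T_s[x']_A\qquad(s\in\mathbb R^m). \tag{7}$$

Now suppose $t_j\ne t'_j$. Some factor of $\nu_j$ separates $x,x'$, so $B_j$ contains a member of $\Sigma(x,x')$. Hence (3) also fails for $B=B_j$. The diagram $Q_K\oplus Q_A\oplus Q_{B_j}$ embeds in $(Z')^3$. Applying (5) to $(u,v,w)\mapsto T_sv+(0,cM_jw)$ gives

$$T_{s+ce_j}[x]_A\approx T_s[x']_A\qquad(s\in\mathbb R^m,\ c\in\mathbb R). \tag{8}$$

All vectors in (7) and (8) are nonzero because $x,x'\in\Omega_K$.

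Together, (7) and (8) let us change the $j$th coordinate of $s$ without changing the class of $T_s[x]_A$. Changing the differing coordinates one at a time yields

$$T_t[x]_A\approx T_{t'}[x]_A\approx T_{t'}[x']_A.$$

Therefore $\mu_\varepsilon(x)=\mu_\varepsilon(x')$, as required. □

**Finite categories.** The poset assumption was used only to eliminate bundle maps. The same proof thus describes networks of affine maps and gates over any finite category. Bundles can be included as well. Every natural map $X\to DZ$ has the form $h_\downarrow\Delta_X$ with continuous $h$ (EB, Appendix B.1), and Lipschitz maps approximate $h$. All bundle outputs can therefore be computed first. The full closure is the closure of the maps $N\circ(\mathrm{id},h_\downarrow\Delta_X)$, with $Z,h$ arbitrary and $N\in\mathcal M(X\oplus DZ,Y)$.

## 4 SURJECTIVE RESTRICTIONS AND INFINITE HOLONOMY

We now resolve the test for a large class of inputs. Let $U\subset P$ be an up-set whose comparability graph is connected. Write $\mathrm{Inv}_U(Z)$ for the continuous functions on $\bigsqcup_{a\in U}Z(a)$ that are unchanged by restrictions within $U$. Write $z\equiv_Uz'$ if none of them separates $z,z'$. By Lemma 2.2, this is the closed equivalence relation generated by those restrictions. Unlike $\approx$, it may pass through zero.

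A *local system* on $U$ has invertible restrictions. Transport around cycles gives its finitely generated holonomy group. Call a nonzero local system *contracting* if some holonomy element has spectral radius below one. Call $X$ *non-contracting on $U$* if no quotient of $X|_U$ is a contracting local system.

This condition holds on every $U$ if each restriction maps the unit ball onto the unit ball, as orthogonal projections do. Indeed, the quotient norms then make every local-system quotient isometric. It also holds for a local system on $U$ whose irreducible quotients preserve volume. Examples are unipotent actions and sums of copies of an irreducible Lorentz or symplectic action.

**Lemma 4.1 (Singular gates separate no more).** *Let $Z$ be a diagram on $U$ with nonzero stalks and surjective restrictions. Unless $Z$ is a contracting local system, $z\equiv_Uz'$ implies $z\approx z'$ for nonzero $z,z'$.*

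*Proof idea.* A kernel vector forces each gate coefficient to extend continuously over zero. Unbounded holonomy without contractions has the same effect. For bounded holonomy, an invariant norm lets us cut the coefficient off near zero. Appendix A gives the complete proof. □

Suppose $X$ has surjective restrictions. The *support* $\{a:L_a\ne0\}$ of a map $L\in\mathrm{Aff}(X,Y)$ is then an up-set. Keeping $L$ on one connected component of its support, and setting it to zero elsewhere, preserves naturality. Let $\mathcal U$ be the family of nonempty connected supports that occur.

**Theorem 4.2 (One gate layer suffices).** *Let $Y$ be arbitrary. Suppose $X$ has surjective restrictions and is non-contracting on every $U\in\mathcal U$. Then $\overline{\mathcal A_{\rm sc}(X,Y)}$ is the closed span of the maps*

$$qL,\qquad L\in\mathrm{Aff}(X,Y),\quad \operatorname{supp}L=U\in\mathcal U,\quad q\in\mathrm{Inv}_U(X). \tag{9}$$

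*Each map in (9) uses a single gate.*

*Proof.* Let $\widehat X_U$ be the quotient of $\widehat X$ obtained by setting the stalks outside $U$ to zero. The map $(x,t)\mapsto q(x)(x,t)$ is a gate on $\widehat X_U$, and $L$ factors linearly through this quotient. This realizes (9).

Conversely, take a flag monomial $\nu L$, where $L=M[\,\cdot\,]_{K_\ell}$. Work on one component $U$ of the support of $L$. Every $Q_{K_i}$ has nonzero stalks throughout $U$. We claim that

$$x,x'\in\Omega_{K_i},\quad x\equiv_Ux'\quad\Longrightarrow\quad K_i\notin\Sigma(x,x').$$

Otherwise, choose $N:X\to Z$ and a separating coefficient by (W). The diagram $Z|_U$ is a quotient of $\widehat X^3|_U$, with nonzero stalks and surjective restrictions.

It cannot be a contracting local system. If it were, the images of the constant summands would be fixed by a contraction, and so would vanish. Some copy of $X|_U$ would then have nonzero image. That image has restrictions which are both surjective and injective, so it would be a contracting local-system quotient of $X|_U$.

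Naturality gives $N(x)\equiv_UN(x')$. Lemma 4.1 now contradicts (W), proving the claim.

Thus $\nu$ is constant on the classes of $\equiv_U$ within $\Omega_{K_\ell}$. Stone–Weierstrass and clipping give uniformly bounded $q_n\in\mathrm{Inv}_U(X)$ converging locally uniformly to $\nu$ there. The cutoff observation gives $q_nL\to\nu L$ over $U$. Sum over the components and apply Theorem 3.3. □

**The four-projection example.** In (1), a quadratic form vanishing on three of the $u_i$ is zero. Every $U\in\mathcal U$ therefore contains $e$ and at least two objects $v_i,v_j$. An invariant on $U$ is a function of $\langle u_i,x\rangle$ and also a function of $\langle u_j,x\rangle$, so it is constant. The closure is exactly $\mathrm{Aff}(X,Y)$. Evaluating at $t=-1,0,1$ shows that every network has error at least $1/2$ on (1).

**Corollary 4.3 (Exact error from finitely many inputs).** *Let $Y$ be a local system on a connected up-set $U$, and zero elsewhere. Let $X$ have surjective restrictions and be non-contracting on $U$. Put $d=\dim\mathrm{Aff}(X,Y)$. For every natural $F$ and nonempty compact set $C$ of inputs over $U$,*

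$$\inf_{N\in\mathcal A_{\rm sc}}\sup_C\|F-N\|=\sup_{\substack{x_0,\dots,x_d\in C\\x_0\equiv_U\cdots\equiv_Ux_d}}\ \min_{L\in\mathrm{Aff}(X,Y)}\ \max_i\|F(x_i)-L(x_i)\|. \tag{10}$$

*In particular, $F$ is approximable exactly when it agrees with one natural affine map on each class of $\equiv_U$.*

*Proof.* Vanishing of a component $L_a$ propagates downward by surjectivity in $X$, and upward within $U$ by injectivity in $Y$. Hence every nonzero $L$ has support $U$. By Theorem 4.2, we may replace the networks by the span of $\mathrm{Inv}_U(X)\,\mathrm{Aff}(X,Y)$. Lemma 2.3 identifies the error with the supremum, over classes $\Phi$, of the best affine error on $\Phi\cap C$. This is at least the right side of (10).

Let $t$ exceed that right side. The restrictions of natural affine maps to $\Phi\cap C$ form a space of dimension at most $d$. In this space consider the closed convex sets

$$\{L:\|F(x)-L(x)\|\le t\},\qquad x\in\Phi\cap C.$$

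Any $d+1$ of them meet, so Helly's theorem says that any finitely many meet. Finitely many evaluations determine $L|_{\Phi\cap C}$, so some finite intersection is compact. All the sets therefore meet, which proves (10).

If $F$ is approximable, every finite subset of a class has an exact affine interpolant. Choose a finite subset whose affine space of interpolants has least dimension. Its interpolants agree with $F$ on the whole class. The converse follows from (10). □

**Corollary 4.4 (All orthogonal holonomy).** *Let $X,Y$ be orthogonal local systems on a connected up-set, and zero elsewhere. Let $V,W$ be reference stalks, and let $H\subset O(V)\times O(W)$ be the closure of the joint holonomy group. Put $E(x)=\mathrm{Hom}_H(V,W)x+W^H$. Then*

$$\overline{\mathcal A_{\rm sc}(X,Y)}\cong\{f:V\to W\text{ continuous and equivariant}: f(x)\in E(x)\text{ for all }x\}.$$

*For an equivariant target $f$, put $d_f(x)=\operatorname{dist}(f(x),E(x))$. The best uniform error on a compact set is $\sup d_f$. For a finite compactly supported measure and $1\le p<\infty$, the best $L^p$ error is $\|d_f\|_p$. Density holds exactly when $E(x)=W^{H_x}$ for all $x$, where $H_x$ is the stabilizer.*

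*Proof.* After transport to $V$, the classes are the compact $H$-orbits. The function $\|f-L\|$ is constant on each orbit. Thus (10) gives the closure and the uniform error.

For $L^p$ we use the regularization of EB, Lemma J.1. Let the columns of $\Lambda(x)$ be the values of a basis of $\mathrm{Aff}(X,Y)$. The coefficients $\Lambda^\top(\Lambda\Lambda^\top+\varepsilon I)^{-1}f$ are continuous and invariant. Their residual is $\varepsilon(\Lambda\Lambda^\top+\varepsilon I)^{-1}f$, whose norm decreases to $d_f$. Dominated convergence matches the pointwise lower bound.

Finally, every equivariant value at $x$ lies in $W^{H_x}$, and every $w\in W^{H_x}$ occurs. To realize $w$, extend $hx\mapsto hw$ from the orbit by Tietze's theorem and average with Haar measure. □

For a graph with finite holonomy, this is Theorem 6.1 of EB.

**Orthogonality matters for the pointwise criterion.** Let two cycles act by $(a,b)\mapsto(2a,b/2)$ and $(a,b)\mapsto(b,a)$, both on $V=\mathbb R^2\oplus\mathbb R^2$ and on $W=\mathbb R\oplus\mathbb R$. Then $W$ is irreducible and preserves area, and $V\cong W^2$, so Corollary 4.3 applies. The natural affine maps are $(\ell(a),\ell(b))$ with $\ell$ linear.

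Put $\phi(a)=(a_1^3+a_2^3)^{1/3}$. Since $\phi$ is linear on each line through zero, the target $(\phi(a),\phi(b))$ agrees with such a map at each input. But all points $(a,0)$ are equivalent to zero, and $\phi$ is not linear. The target is not approximable.

**The other hypotheses also matter.** For the contracting system with holonomy $t\mapsto2t$, all inputs are equivalent, yet $t\mapsto|t|$ is a nonaffine gate. Without surjectivity, no fixed depth suffices. Here *depth* is the largest number of nonlinear layers on a path through the network.

**Proposition 4.5 (Depth can be necessary).** *For every $k\ge1$, there are graph diagrams with all restriction entries in $\{0,1\}$ and a target computed exactly at depth $k$. Every network of smaller depth has error at least one on a fixed set of $2^k$ inputs.*

Appendix C gives the construction and proof. Both of these cases remain covered by Theorem 3.3.

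## 5 INPUT THRESHOLDS FOR EVERY COMPACT GROUP

Corollary 4.4 reduces density to a question about stabilizers. We answer it for repeated irreducible features. Let $H\subset O(V)$ be closed and irreducible. Put $\mathbb D=\mathrm{End}_H(V)$, which is $\mathbb R$, $\mathbb C$, or $\mathbb H$, and let $n=\dim_{\mathbb D}V$. Define $m_*$ by Table 1.

*Table 1: Uniform approximation thresholds. Classical groups act in their standard representations.*

| Group and representation | $m_*$ |
|---|---|
| $n=1$; $O(n)$; $Sp(n)$; $SU(n)\subsetneq H\subset U(n)$ | $\infty$ |
| $SO(n)$ or $SU(n)$, with $n\ge3$ | $n-2$ |
| $\mathrm{Spin}(7)$ on $\mathbb R^8$; $\{\pm1\}\times G_2$ on $\mathbb R^7$ | $2$ |
| Every other group transitive on the unit sphere | $1$ |
| Every remaining group | $0$ |

**Theorem 5.1 (Compact multiplicity thresholds).** *Take reference input $V^m$ and output $V^k$, with $m,k\ge1$. On the unit input ball, $\mathcal A_{\rm sc}$ approximates every continuous equivariant target:*

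1. *uniformly if and only if $m\le m_*$;*
2. *in $L^p$ for Lebesgue measure, $1\le p<\infty$, if and only if $m\le m_*$ or $m\ge n$.*

*Proof.* For trivial $V$, biases span the output. Otherwise let $S$ be the $\mathbb D$-span of the input vectors, and let $H_S$ be its pointwise stabilizer. The available outputs form $S^k$, while symmetry permits $(V^{H_S})^k$.

Call $S$ *saturated* if $V^{H_S}=S$. Appendix B proves that all $\mathbb D$-subspaces of dimension at most $m$ are saturated exactly when $m\le m_*$. Corollary 4.4 then gives the first statement, and sufficiency of $m\le m_*$ in the second.

If $m\ge n$, the inputs span $V$ outside the zero set of a nonzero polynomial. Thus $d_f=0$ almost everywhere.

Suppose instead that $m_*<m<n$. Intersections of saturated subspaces are saturated, and every smaller subspace is an intersection of $m$-dimensional ones. Some $m$-dimensional subspace is therefore unsaturated. Choose a basis $x$ of it inside the open input ball, and a target with $d_f(x)>0$. The space $E$ has constant dimension near $x$, so $d_f$ is continuous there. Hence $\|d_f\|_p>0$. □

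For finite groups, only $n=1$ and the last row occur, which gives Corollary 6.2 of EB. For infinite groups, adding inputs can destroy average universality and later restore it. It fails for $SO(n)$, $n\geq 3$, exactly at $m=n-1$, and for $G_2$ exactly at $2\le m\le6$.

## 6 COMPLETE CERTIFICATES FOR THE ORIGINAL LAYERS

The affine barrier of EB, Theorem 3.2, gives a necessary condition for approximation by $\mathcal A$. Localization supplies the remaining conditions. Assume that $P$ has a least object and that $\alpha$ is nonconstant.

For compact $C\subset|X|$, a *certificate* is a family $\omega=(\omega_a)$ of $Y(a)$-valued measures on $C\cap X(a)$. It must have total variation at most one and be concentrated on inputs with a common bottom restriction. It must also satisfy

$$\int\langle L,d\omega\rangle=0,\qquad\sum_{a\ge d}(r_{da})_*\langle\eta_a(1),\omega_a\rangle=0 \tag{11}$$

for all $L\in\mathrm{Aff}(X,Y)$, all $d$, and all natural linear $\eta:J_d\to Y$.

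**Theorem 6.1 (Exact affine barrier).** *For arbitrary $X,Y$, the closure of $\mathcal A(X,Y)$ is the closed span of*

$$x\mapsto q(r_{\bot a}x)L_a(x),\qquad x\mapsto h(r_{da}x)\eta_a(1), \tag{12}$$

*with $q,h$ continuous and $L,\eta$ as above. The second map is zero when $a\not\ge d$. Networks of depth one have the same closure. For every natural $F$,*

$$\inf_{N\in\mathcal A}\sup_C\|F-N\|=\sup_{\omega\text{ a certificate}}\int\langle F,d\omega\rangle .$$

*Proof.* The span of (12) is stable under affine maps and concatenation. By naturality, a permitted gate multiplies by a continuous function of the input's bottom restriction. This preserves both forms in (12). The $d$th slot of any natural map into a bundle depends only on $r_{da}x$, so bundle outputs are sums of the second form. Every network therefore lies in this span.

Conversely, the second form is $\eta\circ h_\downarrow\circ\Delta_X$ when $h$ is Lipschitz, and Lipschitz functions are dense. One gate on $X\oplus Y$ realizes the first form for $q=\alpha\circ g$, with any continuous $g$.

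These coefficients and the constants have dense span on compact sets. To check this, choose $\alpha(t_0)\ne\alpha(t_1)$ and let $g$ converge boundedly to $t_0+(t_1-t_0)\mathbf 1_O$, with $O$ open. Any annihilating measure then vanishes on every $O$, so it is zero.

Apply Lemma 2.3 with functions of the bottom restriction. On one fibre, the annihilator of (12) is exactly (11). The Hahn–Banach and Riesz theorems give the error formula. □

The three-point bound of EB, Corollary 3.3, is the case $\omega=\tfrac14(2\delta_{(x+y)/2}-\delta_x-\delta_y)\xi$. There $\xi$ is a unit vector orthogonal to all $\eta_a(1)$ with $d\ne\bot$.

## 7 DISCUSSION

**Position relative to prior work.** The layers originate with Maruyama (2025), whose universality theorem assumes a natural linear reconstruction from the arrow bundle. The class $\mathcal A_{\rm sc}$, the spaces $E(x)$, and the finite-holonomy results are due to EB. Corollary 4.4 alone could also be obtained by adding Haar averaging to that paper's argument. The examples of Section 4 show why a pointwise argument cannot give Theorems 3.3 and 4.2.

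Failures of universality for gated group-equivariant networks appear in Finzi et al. (2021) and Portilheiro (2022). Passing from separation to approximation is an established method (Azizian & Lelarge, 2021; Pacini et al., 2026). Pacini et al. (2025) describe separation recursively for networks with pointwise activations. In Definition 3.1, separation depends on the feature being rescaled and allows coefficients that are singular at zero. The input-span descriptions for $O(n)$ and $SO(n)$ are due to Villar et al. (2021). Table 1 treats all compact irreducible groups, including disconnected ones.

**Limitations and next questions.** Definition 3.1 is exact, but it is not an algorithm. It may involve infinitely many subdiagrams, and its equivalence relations reflect the dynamics of the restrictions. We do not know whether density is decidable for rational diagrams. As in EB, gate coefficients may be arbitrary functions, and we give no parameter counts or training guarantees. The results concern layers that commute with every restriction, so they do not cover general message passing.

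**Conclusion.** The closure of a gated categorical network is determined by its affine features and by the pairs of inputs at which each feature can be scaled independently. For orthogonal local systems, symmetry alone accounts for those pairs. Other diagrams impose further ties between coefficients, and Theorem 3.3 identifies all of them.

## REPRODUCIBILITY STATEMENT

The main text and appendices contain the proofs and state the classical results they use. No claim relies on numerical computation. The proofs have not been machine-checked.

## A REMOVING THE SINGULARITY OF A GATE

### A.1 Unbounded groups without contractions

**Lemma A.1.** *Let $H\subset GL(V)$ be finitely generated and unbounded, with no element of spectral radius below one. Every continuous $H$-invariant function $\lambda$ on $V\setminus\{0\}$ extends continuously to zero.*

*Proof.* Call a sequence $(g_k,z_k)$ in $H\times V$ a *blow-up with limit $a$* if $z_k\to0$ and $g_kz_k\to a\ne0$. Suppose also that $w_k\to w\ne0$ and $g_kw_k\to w'$. For $t>0$ and small $s>0$, invariance at $sw_k+tz_k$ gives $\lambda(sw)=\lambda(sw'+ta)$ in the limit. Hence

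$$\lambda(ta)=\lim_{s\downarrow0}\lambda(sw)\qquad(t>0). \tag{13}$$

Such $w_k$ always exist along a subsequence. Indeed, $\|g_k^{-1}\|\ge1$ gives unit vectors $w_k$ with $\|g_kw_k\|\le1$. It follows that $\lambda$ is constant on the ray through any blow-up limit. It also takes equal values at the limits of two blow-ups using the same $g_k$.

Vectors with bounded orbit form a proper subspace $V_0$. Let $z_k\to0$ outside $V_0$. Follow a word in a finite symmetric generating set that carries $z_k$ out of the unit ball, and stop at the first exit. This gives $1\le\|g_kz_k\|\le c_0$, where $c_0$ bounds the norms of the generators. A subsequence is therefore a blow-up. Fix one blow-up limit $y$, and put $c=\lambda(y)$.

Consider any blow-up $(g_k,z_k)$ with limit $a$. Along a subsequence, either $g_ky$ converges or its norm tends to infinity. In the first case, (13) with $w_k=y$ gives $\lambda(a)=c$. In the second, a subsequence of $(g_k,y/\|g_ky\|)$ is a blow-up. The value of $\lambda$ at its limit is $c$, so again $\lambda(a)=c$.

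Every sequence tending to zero outside $V_0$ thus has a subsequence on which $\lambda\to c$. Since $V\setminus V_0$ is dense, $\lambda(z)\to c$ as $z\to0$. □

### A.2 Proof of Lemma 4.1

Take $\lambda\in\mathcal R(Z)$. It suffices to find a member of $\mathrm{Inv}_U(Z)$ agreeing with $\lambda$ at $z$ and $z'$.

First suppose that some $r_{ba}$ has a nonzero kernel vector $\kappa$. For a linear right inverse $\sigma$, we have $\lambda(y)=\lambda(\sigma y+\kappa)$ on $Z(b)\setminus\{0\}$. Thus $\lambda$ extends continuously over zero at $b$.

This property passes in both directions along every comparison $c\le d$. To pass from $d$ to $c$, compose with a right inverse of $r_{cd}$. To pass from $c$ to $d$, compose the extension with $r_{cd}$. The result agrees with $\lambda$ on the dense set $\{r_{cd}y\ne0\}$, hence on $Z(d)\setminus\{0\}$. Connectivity gives extensions at all objects, and the same density argument makes them invariant.

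Otherwise $Z$ is a local system. If its holonomy is unbounded, apply Lemma A.1 at a reference stalk and transport the extension. If it is bounded, transport an invariant norm to all stalks. Then $\lambda(y)\min(1,\|y\|/\varepsilon)$ extends to an invariant, and agrees with $\lambda$ at $z,z'$ for small $\varepsilon$. □

## B CLASSIFYING SATURATED SUBSPACES

### B.1 Classical inputs

Up to conjugacy, the compact connected linear groups transitive on a sphere of positive dimension are

$$SO(l),\ SU(l),\ U(l),\ Sp(l),\ Sp(l)U(1),\ Sp(l)Sp(1),\ G_2,\ \mathrm{Spin}(7),\ \mathrm{Spin}(9).$$

The classical groups act in their standard representations. The last three act in dimensions $7$, $8$, and $16$ (Montgomery & Samelson, 1943; Borel, 1949; 1950; Besse, 1987, §7.13).

In each classical family, the stabilizer of a unit vector $x$ is the corresponding group with $l-1$ in place of $l$. The exceptional stabilizers act on $x^\perp$ as follows (Harvey, 1990):

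- For $G_2$, it is $SU(3)$ on $\mathbb C^3$, with complex structure $y\mapsto x\times y$.
- For $\mathrm{Spin}(7)$, it is $G_2$ on $\mathbb R^7$.
- For $\mathrm{Spin}(9)$, it is $\mathrm{Spin}(7)$ on $\mathbb R^7\oplus\mathbb R^8$.

These descriptions give $V^{G_x}=\mathrm{End}_G(V)x$ for every group $G$ on the list.

We also use the principal orbit theorem (Bredon, 1972, Chapter IV). For a compact orthogonal group, there is a dense open set of points whose stabilizers fix the normal space to the orbit pointwise.

Let $\mathbb D_1$ be the identity component of the unit scalars in $\mathbb D$. Suppose a compact group $G$ acts orthogonally and $\mathbb D$-linearly on $V'$, with $\dim_{\mathbb R}V'\ge2$. Then

$$(V')^{G_y}=\mathbb Dy\ \text{ for all }y\ne0\quad\Longrightarrow\quad G^0\mathbb D_1\text{ is transitive on the unit sphere}. \tag{14}$$

Indeed, at a principal point we get $T_y(Gy)+\mathbb Dy=V'$. The orbit of $G^0\mathbb D_1$ is therefore open in its sphere. It is also closed, and the sphere is connected.

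### B.2 Lines

Assume $V$ is nontrivial. The subspaces $0$ and $V$ are saturated, which settles $n=1$. For $n\ge2$, we show that all $\mathbb D$-lines are saturated exactly when $H$ is transitive on the sphere.

If they are saturated, (14) puts $H^0\mathbb D_1$ on the list. For $\mathbb D=\mathbb R$, this proves transitivity. For $\mathbb D=\mathbb C$, the group has a normal circle and acts in real dimension at least four. It is therefore $U(l)$ with $l\ge2$, or $Sp(l)U(1)$. For $\mathbb D=\mathbb H$, it has a normal $Sp(1)$ and acts in dimension at least eight. It is therefore $Sp(l)Sp(1)$ with $l\ge2$.

In these cases the Lie algebra of $H$ is an ideal that spans the whole Lie algebra together with that of $\mathbb D_1$. Hence $H$ contains the transitive factor $SU(l)$ or $Sp(l)$.

Conversely, suppose $H$ is transitive. Then so is $H^0$, and $H=H^0H_x$. A vector fixed by $H_x$ has the form $Tx$ with $T\in\mathrm{End}_{H^0}(V)$. For $h\in H_x$, the elements $hTh^{-1}$ and $T$ of this division algebra agree at $x$, so they are equal. Thus $T$ commutes with $H$, and $V^{H_x}=\mathbb Dx$.

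### B.3 Planes and larger subspaces

If $n=2$, the transitive groups are $O(2)$, the groups $SU(2)\subsetneq H\subset U(2)$, and $Sp(2)$. All subspaces are saturated in these cases.

Now let $n\ge3$, and suppose all lines and planes are saturated. Apply (14) to $H_x$ on $V'=(\mathbb Dx)^\perp$. The group $(H_x)^0\mathbb D_1$ must act irreducibly on $V'$. This excludes three cases:

- $H^0$ is $SU(l)$ or $U(l)$ and $\mathbb D=\mathbb R$, since $\mathbb Rix$ is invariant.
- $H^0$ is in one of the three $Sp(l)$ families, $l\ge2$, and $\mathbb D\ne\mathbb H$. The quaternionic line through $x$ meets $V'$ in a nonzero proper invariant subspace.
- $H^0=\mathrm{Spin}(9)$, since $V'=\mathbb R^7\oplus\mathbb R^8$.

For $l=1$, the three $Sp(l)$ families are already $SU(2)$, $U(2)$, and $SO(4)$. The remaining classical groups are thus $SO(n)$, $O(n)$, $SU(n)\subset H\subset U(n)$, and $Sp(n)$.

For each of them, the pointwise stabilizer of a subspace of codimension $c\ge1$ acts on its complement as the same type of group in dimension $c$, with the same allowed determinants. It fixes a nonzero vector there only when $c=1$ and $H$ is $SO(n)$ or $SU(n)$. This gives the first two rows of Table 1.

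The groups $G_2$ and $\mathrm{Spin}(7)$ have no outer automorphisms and have commutant $\mathbb R$. If $H^0$ is one of them, then $H\subset\{\pm1\}H^0$. Since $-1\in\mathrm{Spin}(7)$, three groups remain. Fix orthonormal $x,y$.

For $\mathrm{Spin}(7)$, their stabilizer is $SU(3)$ acting on $\mathbb C^3$. The plane is saturated. Fixing a further vector $z\in\mathbb C^3\setminus\{0\}$ also fixes $iz$, so $m_*=2$.

For $G_2$, their stabilizer is $SU(2)$, with fixed space $\operatorname{span}(x,y,x\times y)$. Hence $m_*=1$.

For $\{\pm1\}\times G_2$, use transitivity on orthonormal pairs to choose $g\in G_2$ with $gx=-x$ and $gy=-y$. Then $-g$ fixes $x,y$ and negates $x\times y$, so the plane is saturated. Take a nonzero $z$ orthogonal to $x,y,x\times y$, and put

$$S=\operatorname{span}(x,\ y,\ x\times y+z).$$

The group $H_S$ preserves the line $\mathbb R(x\times y)$. It therefore fixes the orthogonal projection of $x\times y+z$ onto that line. This vector lies outside $S$, so $m_*=2$. Together with Appendix B.2, these cases establish Table 1. □

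## C A HIERARCHY IN DEPTH

### C.1 Diagrams and target

Use the face poset of a graph with vertices $v,w$ and parallel edges $e_0,e_1,\dots,e_k,e_*$. Every stalk of $X$ is $\mathbb R^2\oplus\mathbb R^k$, with coordinates $(y,s)$. All restrictions to $v$, and the restriction from $e_0$ to $w$, are identities. These incidences form a tree containing every object.

The other restrictions to $w$ are

$$p_i(y,s)=(0,s_i\mathbf e_i)\ \text{ from } e_i,\qquad p_*(y_1,y_2,s)=(0,y_1,s)\ \text{ from } e_*,$$

where $\mathbf e_i$ is the $i$th coordinate vector. Let $Y$ be the summand with coordinates $y$, and set

$$F(y,s)=s_1\cdots s_k\,y.$$

On the summand with coordinates $(y,s_i)$, multiplication by $s_i$ is a gate. Applying these gates in succession, with $s$ carried by a skip branch, computes $F$ at depth $k$.

### C.2 The lower bound

Replace bundle maps by parallel gates, which preserves depth. Expanding a network of depth $\ell$ along its paths gives

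$$N(x)=\sum_j\nu_j(x)L_j(x),\qquad L_j\in\mathrm{Aff}(X,Y). \tag{15}$$

Each $\nu_j$ is a product of at most $\ell$ factors $\lambda(N'(x))$. Here $N':X\to Z$ is a subnetwork feeding a gate, and the value $\lambda(0)$ may be chosen freely at each object. For every such factor, $L_j$ is a natural affine map into $Z$ followed by a natural linear map $M:Z\to Y$.

Consider a term whose $L_j$ has nonzero first coordinate at $w$. We show that each of its factors depends on at most one $s_i$.

Replace $Z$ by the subdiagram spanned by the values of $\mathrm{Aff}(X,Z)$. It contains all values of $N'$, by the expansion (15) for $N'$. It is a quotient of a power of $\widehat X$, so its tree restrictions are surjective. The image of $M$ is consequently the same subspace of $\mathbb R^2$ at every object, and contains a vector with $y_1\ne0$. Thus all stalks of $Z$ are nonzero, as is its restriction from $e_*$ to $w$.

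Some nonzero restriction $r$ of $Z$ has a kernel. This is clear if a tree restriction is not injective. Otherwise identify the stalks along the tree. The restriction from $e_*$ to $w$ becomes a nonzero endomorphism with the nonzero nilpotent quotient $\operatorname{im}M$, so it is singular.

For $0\ne\kappa\in\ker r$, we have $\lambda(z)=\lambda(z+\kappa)$ on the dense set $\{rz\ne0\}$. Hence $\lambda$ extends over zero in that stalk. The argument of Appendix A.2 propagates the extension along the tree. By density, the extension is invariant along every restriction that is nonzero on $Z$.

It follows that $\tau=\lambda\circ N'$ is the same function of $(y,s)$ at every object, and that $\tau\circ p_*=\tau$. Applying $p_*$ twice gives $\tau(y,s)=\tau(0,s)$. There are two cases.

- Some restriction from $e_i$ to $w$, $1\le i\le k$, is nonzero on $Z$. Then $\tau=\tau\circ p_i$ depends only on $s_i$.
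- All these restrictions vanish. Then every $L\in\mathrm{Aff}(X,Z)$ satisfies $L_w\circ p_i=0$ for all $i$, so $L_w(0,s)=0$. Thus $N'_w(0,s)=0$, and $\tau$ is constant.

The second argument, applied to $Y$, also shows that each $L_j$ is independent of $s$ at $w$. Fix $y=(1,0)$. The first coordinate of $N_w$ is now a sum of functions, each depending on at most $\ell$ coordinates of $s$.

If $\ell<k$, its average against $s_1\cdots s_k$ over $s\in\{-1,1\}^k$ is zero. The corresponding average for $F$ is one. At least one of these $2^k$ inputs therefore has error at least one. This proves Proposition 4.5. □
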